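# Spatial scaling of extreme events via excursion set perimeters: sharp conditions and inference at rising thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** High exceedances of a spatial process often occupy regions that shrink as the threshold rises. Campbell, Di Bernardino and Opitz showed that, in the plane, the perimeter-to-area ratio of the excursion set gives the rate of shrinkage. They assume that the rescaled excursion sets converge and that the densities of their extremal ranges are equicontinuous at zero. We give a necessary and sufficient condition for their conclusion, in every dimension, assuming only that the pairwise tail correlation converges. We then derive the conclusion from a uniform integrability condition on the gradient and Hessian at a single site. Uniform integrability cannot be weakened to a bounded first moment, although a bounded first moment still gives the correct order. Finally, we prove a central limit theorem for the perimeter at thresholds that rise with the observation window. It yields asymptotic normality around the scaling index itself, a question left open by these authors. For mixing Gaussian fields we find the exact range of thresholds in which the bias is negligible.

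## 1 Introduction

### 1.1 Excursion sets and their perimeter

When rainfall or temperature exceeds a high threshold, the size of the affected region matters as much as the peak value. Let $X$ be a real random field on $\mathbb R^d$, $d\ge2$, with marginal distribution function $F$. For $p\in(0,1)$ write
$$q=1-p,\qquad u_p=F^{-1}(p),\qquad E_p=\{s:X(s)\ge u_p\}.$$
We work throughout under the following assumption.

**(A0)** $X$ is stationary with $C^2$ sample paths, $F$ is continuous, and each $u_p$ is almost surely a regular value of $X$.

**Definition 1.** The half-perimeter and volume densities of $E_p$ are
$$C^*_{d-1}(p)=\tfrac12\,\mathbb E\,\mathcal H^{d-1}\big(\partial E_p\cap[0,1)^d\big),\qquad C_d^*(p)=q.$$
The lower extremal range $R^{(p)}$ is $\operatorname{dist}(0,E_p^c)$ conditioned on $0\in E_p$. The tail correlation function is $\chi_p(h)=\mathbb P(h\in E_p\mid 0\in E_p)$.

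At a fixed level, the ratio $C^*_{d-1}/C^*_d$ is determined by the slope at zero of the distribution function of $R^{(p)}$ (Cotsakis et al., 2024). It is also determined by the slopes of $\chi_p$ at the origin (Galerne, 2011). We ask when these relations survive the limit $p\to1$.

### 1.2 Rescaling the domain

For a scaling function $\sigma=\sigma(p)>0$, put
$$Z_p=\sigma E_p,\qquad Q_p=\frac{C^*_{d-1}(p)}{\sigma(p)\,C^*_d(p)}.$$
Campbell, Di Bernardino and Opitz (2026), henceforth CDO, make the following assumption.

**(A1)** Given $0\in Z_p$, the pair $(Z_p,\overline{Z_p^c})$ converges in law in the product Fell topology to $(\tilde Z,\overline{\tilde Z^c})$, where $\tilde Z$ is non-degenerate. In particular, $\tilde Z$ is not almost surely $\mathbb R^d$.

Their Theorem 1 concerns $d=2$ and states that $Q_p\to\tilde f(0)/2$ under two further hypotheses. First, $\tilde R=\operatorname{dist}(0,\tilde Z^c)$ has a density $\tilde f$ that is continuous, finite and positive at zero. Second, $\sigma R^{(p)}$ has a density $f_p$ near zero satisfying
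$$\lim_{\delta\downarrow0}\ \limsup_{p\to1}\ \sup_{0\le r\le\delta}|f_p(r)-f_p(0)|=0.\tag{E}$$
Condition (E) involves a functional of the whole sample path at all high levels, and CDO assess it by simulation.

We replace (A1) by an assumption on pairs of sites.

**(A1′)** For every $h$, $\chi_p(h/\sigma)\to\tilde\chi(h)$ as $p\to1$, where $\tilde\chi$ is continuous and not identically $1$.

**Lemma 1.** *If (A1) holds and $\mathbb P(\tilde R=0)=0$, then (A1′) holds.*

Thus every field covered by the theorem of CDO satisfies (A1′).

### 1.3 Outline

Section 2 determines when $Q_p$ converges, gives a sufficient condition at a single site, and shows that its integrability requirement is sharp. Section 3 treats estimation of the scaling index at rising thresholds. Proofs are in the Supplementary Material. We write $c,C$ for positive constants that do not depend on $p$ or on the window, and $\varphi,\bar\Phi$ for the standard normal density and tail.

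## 2 The scaling function and the perimeter–volume ratio

### 2.1 An exact criterion and a single-site condition

Let $\kappa_{d-1}$ be the volume of the unit ball of $\mathbb R^{d-1}$, and let $\mu$ be surface measure on the unit sphere of $\mathbb R^d$ divided by $2\kappa_{d-1}$. Let $\nu_p(\delta,v)$ be the number of points of $\partial Z_p$ on the segment $[0,\delta v]$. Define
$$c_X=\int\lim_{r\downarrow0}\frac{1-\tilde\chi(rv)}{r}\,\mu(dv),\qquad D_p(\delta)=\frac1{q\delta}\int\mathbb E\Big\lfloor\frac{\nu_p(\delta,v)}2\Big\rfloor\mu(dv).$$
The quantity $D_p(\delta)$ counts crossings that cancel in pairs and so cannot be seen from the ends of the segment.

For constants $a_p>0$, set
$$Y_p(s)=\frac{X(s/\sigma)-u_p}{a_p},\qquad M_p=\|\nabla Y_p(0)\|^2+\|\nabla^2Y_p(0)\|,$$
$$\varepsilon_p(\lambda)=q^{-1}\,\mathbb E\big[M_p;\ M_p>\lambda,\ |Y_p(0)|\le1\big].$$

**(A2)** The $a_p$ can be chosen so that:

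- (a) $\mathbb P(|Y_p(0)|\le t)\le Kqt$ for some $K$, all $t\in(0,1]$ and all $p$ near $1$;
- (b) $\lim_{\lambda\to\infty}\limsup_{p\to1}\varepsilon_p(\lambda)=0$.

Part (a) is automatic for standard exponential margins with $a_p=1$. Part (b) involves only the law of $(X,\nabla X,\nabla^2X)$ at one point, and no joint density is required.

**Theorem 1.** *Assume (A0) and (A1′). Then $c_X$ is well defined in $(0,\infty]$, and the following hold as $p\to1$.*

*(i) $\liminf Q_p\ge c_X$.*

*(ii) For $c\in(0,\infty)$, we have $C^*_{d-1}/C^*_d\sim c\,\sigma(p)$ if and only if $c_X\le c$ and*
$$\lim_{\delta\downarrow0}\ \limsup_{p\to1}\big|D_p(\delta)-(c-c_X)\big|=0.$$

*(iii) Under (A2), $c_X<\infty$ and $C^*_{d-1}/C^*_d\sim c_X\,\sigma(p)$.*

*(iv) If (A2)(a) holds and $\varepsilon_p(0)=O(1)$, then $C^*_{d-1}/C^*_d\asymp\sigma(p)$.*

By Lemma 1, part (ii) characterises the conclusion of CDO on a class containing theirs. Theorem 3(c) below shows that the criterion is strictly weaker than (E). Part (iv) suffices to identify the growth exponent of $\sigma$.

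There is also a converse that assumes no limit.

**Corollary 1.** *Assume (A0) and (A2). Then $Q_p=O(1)$, and every sequence $p\to1$ has a subsequence along which $\chi_p(\cdot/\sigma)$ converges locally uniformly. All these limits differ from the constant $1$ if and only if $\liminf Q_p>0$.*

In the plane, (A2) implies every density hypothesis of CDO.

**Theorem 2.** *Let $d=2$ and assume (A0) and (A2). Then $\sigma R^{(p)}$ has a density $f_p$ on $(0,\infty)$, and*
$$f_p(r)-2Q_p\to0\qquad\text{as }p\to1\text{ and }r\downarrow0\text{ jointly}.$$
*Hence (E) holds. If (A1) also holds, then so does (A1′), and $\tilde R$ has no atom at zero and has a density on $(0,\infty)$ with $\tilde f(0+)=2c_X\in(0,\infty)$.*

So (A2) is not weaker than (E) in the plane. Its merit is that it can be checked by a moment computation.

### 2.2 Fields satisfying (A2)

**Gaussian fields.** Let $X$ be centred Gaussian with unit variance, $C^2$ paths and nonsingular $\Gamma=\operatorname{Var}\nabla X(0)$. Take $\sigma=u_p$ and $a_p=1/u_p$, so that $\nabla^jY_p=u_p^{1-j}\nabla^jX$. Part (a) follows from Mills' ratio. Given $X(0)=w$, the derivatives at the origin are Gaussian with fixed covariance, the gradient is centred, and the Hessian has mean $-w\Gamma$. Hence all moments of $M_p$ on $\{|Y_p(0)|\le1\}$ are $O(q)$, which gives (b).

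Given $X(0)\ge u_p$, regression on $X(0)$ shows that $Y_p(h)$ converges in law to $\mathcal E+\nabla X(0)\cdot h-h^\top\Gamma h/2$, with $\mathcal E$ an independent standard exponential variable. Thus (A1′) holds with $\tilde\chi(h)=2\bar\Phi(\sqrt{h^\top\Gamma h}/2)$. Theorem 2 proves (E) for every such planar field.

**Smoothed random measures.** Let $X(s)=\int k(s-t)\,\Xi(dt)<\infty$, where $\Xi$ is a stationary nonnegative random measure and $k>0$ is $C^2$ with $\|\nabla k\|+\|\nabla^2k\|\le Ck$. Then $\|\nabla X\|+\|\nabla^2X\|\le CX$. With $\sigma=1$ and $a_p=u_p/2$, the variable $M_p$ is bounded on $\{|Y_p(0)|\le1\}$. So (A2) holds whenever $F$ has a density with $uF'(u)/(1-F(u))$ bounded for large $u$, even if $X$ has no finite moments.

### 2.3 Fields showing that the conditions are sharp

**Theorem 3.** *There are planar fields of each of the following three kinds. All satisfy (A0), (A1) with $\sigma=1$, and (A2)(a) with $a_p=1$. All have the same limit set, for which $\tilde f(0+)=2c_X\in(0,\infty)$.*

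*(a) For any unbounded nondecreasing $C^1$ function $\tau\ge1$ with $\tau'/\tau\to0$, a field with $Q_p\sim c_X\,\tau(-\ln q)$ and $\varepsilon_p(0)=O(\tau(-\ln q)^3)$.*

*(b) A field with $\varepsilon_p(0)=O(1)$ for which $Q_p$ does not converge.*

*(c) A field with $Q_p\to\tilde f(0+)/2$ for which (E) fails.*

By (b), uniform integrability cannot be weakened to boundedness in Theorem 1(iii). By (a), boundedness cannot be weakened to any divergent bound in Theorem 1(iv). Taking $\tau(y)=(1+y)^\beta$ gives an asymptotically dependent field with $C_1^*\sim cq(-\ln q)^\beta$, for any $\beta>0$. Condition (E) therefore cannot simply be deleted from the theorem of CDO.

## 3 Inference for the scaling index at rising thresholds

Put $x=-\ln q$. Following Cotsakis et al. (2025) and CDO, we say that $X$ has scaling index $\beta$ if
$$C^*_{d-1}(p)=c\,q\,x^\beta e^{\psi(p)},\qquad\psi(p)\to0.\tag{1}$$
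Let $L_n(p)=\mathcal H^{d-1}(\partial E_p\cap[0,n)^d)$. The perimeter estimator of $\beta$ is
$$\hat\beta_n=\frac{\ln\{L_n(p_1)/L_n(p_2)\}-\ln(q_1/q_2)}{\ln(x_1/x_2)}.$$
Theorem 2 of CDO gives a normal limit for a pixel version of $\hat\beta_n$ at fixed $p_1,p_2$. The centring there is a finite-threshold quantity different from $\beta$, and they leave the regime $p_1,p_2\to1$ open. For Gaussian fields, fixed-level limit theorems are due to Kratz and Vadlamani (2016) and Müller (2016). Spodarev (2013) surveys rising-level results for the volume.

Let $\alpha(r)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events determined by $X$ on two sets at distance at least $r$. As in CDO, $X$ is *strongly mixing* if $\alpha(r)\to0$. We need no mixing rate, but we add a local assumption, whose exponents we have not optimised.

**(A3)** The paths are $C^3$, $q\sigma^d\to0$, and (A2)(a) holds. For $p$ near $1$, $\sigma\ge1$ and
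$$\mathbb E\big[\|\nabla Y_p(0)\|^5+\|\nabla^3Y_p(0)\|^5;\ |Y_p(0)|\le1\big]\le Kq,$$
$$\int_{\|h\|\le2\sqrt d\,\sigma}\|h\|^{10d}\,\mathbb P\big(|Y_p(0)|\le1,\ |Y_p(h)|\le1\big)\,dh\le Kq.$$

The quantity $N_n(p)=n^dq\sigma^d$ plays the role of the number of exceedance clusters in the window.

**Theorem 4.** *Let $X$ be strongly mixing and satisfy (A0), (A1′) and (A3). For any $p_n\to1$,*
$$\frac{\operatorname{Var}L_n(p_n)}{\{\mathbb EL_n(p_n)\}^2}\asymp\frac1{N_n(p_n)}.$$
*Moreover, $\{L_n(p_n)-\mathbb EL_n(p_n)\}/\operatorname{sd}L_n(p_n)\xrightarrow{d}\mathcal N(0,1)$ if and only if $N_n(p_n)\to\infty$.*

**Corollary 2.** *Assume in addition (1). Let $p_1,p_2\to1$ depend on $n$, with $x_2/x_1\to\vartheta\in(1,\infty)$ and $N_n:=N_n(p_2)\to\infty$. Put*
$$s_n=\frac{\operatorname{sd}L_n(p_2)}{\mathbb EL_n(p_2)\,\ln\vartheta}\asymp N_n^{-1/2}.$$
*Then $(\hat\beta_n-\beta)/s_n\xrightarrow{d}\mathcal N(0,1)$ if and only if $\sqrt{N_n}\,\{\psi(p_2)-\psi(p_1)\}\to0$.*

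Since $\psi\to0$, the last condition holds whenever $N_n$ grows slowly enough.

**Corollary 3.** *Let $X$ be a strongly mixing Gaussian field as in Section 2.2, with $C^3$ paths. Then Corollary 2 applies with $\sigma=u_p$ and $\beta=1/2$. For thresholds as in that corollary,*
$$\frac{\hat\beta_n-1/2}{s_n}\xrightarrow{d}\mathcal N(0,1)\iff N_n=o\big\{(\ln n/\ln\ln n)^2\big\}.$$
*If $d=2$ and $\Gamma=\lambda_2I$, then $s_n\sim2/\{n\sqrt{\lambda_2q_2x_2}\,\ln\vartheta\}$.*

**Remark 1.** These results concern the exact perimeter. They transfer to any pixel estimator whose ratio to $L_n(p)$ is $1+o_{\mathbb P}(N_n^{-1/2})$ at the levels used. For an estimator that is consistent on a fixed window, this can be arranged by refining the grid fast enough. We do not determine the resolution needed.

## 4 Conclusion

The perimeter–volume ratio follows the scaling function, with the constant given by the limiting tail correlation, exactly when close pairs of crossings are negligible. Uniform integrability at one site guarantees this, and a bounded first moment does not. The perimeter estimator is asymptotically normal around the scaling index once the thresholds are high enough. For Gaussian fields this restricts its convergence rate to $o(\ln n/\ln\ln n)$, so bias correction is a natural next problem.

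## Supplementary Material

### A Proofs for Sections 1 and 2.1

Write $g_p(h)=1-\chi_p(h/\sigma)$. By stationarity, $2q\,g_p(h)$ is the probability that exactly one of $0$ and $h$ lies in $Z_p$. Hence $g_p$ is even and subadditive, as is any pointwise limit $g$. Let $F_p$ and $\tilde F$ be the distribution functions of $\sigma R^{(p)}$ and $\tilde R$.

**Proof of Lemma 1.** The map $A\mapsto\operatorname{dist}(h,A)\in[0,\infty]$ is Fell-continuous, so the conditional law of $\operatorname{dist}(h,Z_p^c)$ converges for each $h$. By stationarity,
$$0\le\chi_p(h/\sigma)-\mathbb P\big(\operatorname{dist}(h,Z_p^c)>\epsilon\mid0\in Z_p\big)\le F_p(\epsilon).$$
Letting $p\to1$ and then $\epsilon\to0$ gives $\tilde\chi(h)=\mathbb P(h\in\operatorname{int}\tilde Z)$. Thus $g(h)\le\tilde F(\|h\|)$, and subadditivity gives continuity. If $\tilde\chi\equiv1$, the closed set $\tilde Z$ would almost surely contain $\mathbb Q^d$, contradicting (A1). ∎

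Fix a unit vector $v$ and apply the area formula to the projection of $\partial Z_p$ along $v$. Together with stationarity, this shows two things. The line $\mathbb Rv$ almost surely meets $\partial Z_p$ transversally. Also, $\mathbb E\nu_p(1,v)$ is the mean integral of $|\mathbf n\cdot v|$ over $\partial Z_p\cap[0,1)^d$, where $\mathbf n$ is the unit normal.

Since $\nu_p(\delta,v)$ is odd with probability $2qg_p(\delta v)$,
$$\frac{\mathbb E\nu_p(1,v)}{2q}=\frac{g_p(\delta v)}\delta+\frac{\mathbb E\lfloor\nu_p(\delta,v)/2\rfloor}{q\delta}.\tag{2}$$
Integrating, and using $\int|\mathbf n\cdot v|\,\mu(dv)=1$, we obtain
$$Q_p=A_p(\delta)+D_p(\delta),\qquad A_p(\delta)=\delta^{-1}\int g_p(\delta v)\,\mu(dv).\tag{3}$$

The key estimate uses the Cauchy–Schwarz inequality on a level set, a device familiar from symmetrisation (Talenti, 1976). We apply it to close pairs of zeros only.

**Lemma 2.** *Under (A0) and (A2)(a), for all unit vectors $v$ and all $\delta,\lambda>0$,*
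$$\frac{\mathbb E\lfloor\nu_p(\delta,v)/2\rfloor}{q\delta}\le C\{\lambda\delta+\varepsilon_p(\lambda)^{1/2}\}.$$

*Proof.* Fix an odd nondecreasing $C^2$ function $T$ that is the identity on $[0,1/2]$ and constant on $[1,\infty)$. Put $V=T(Y_p)$ and $H=\|\nabla^2V\|$. Then $H(0)\le C_0M_p\mathbf 1\{|Y_p(0)|\le1\}$ for a constant $C_0$, so
$$\mathbb E\,(H(0)-C_0\lambda)_+\le C_0\,q\,\varepsilon_p(\lambda).\tag{4}$$

Let $y(t)=V(tv)$, whose zeros are almost surely simple. Fix $\delta'\in(0,\delta)$. Call a zero $z$ *short* if the next zero $z^+$ satisfies $\delta'<z^+-z\le\delta$. Write
$$\langle w\rangle=q^{-1}\,\mathbb E\sum_{\text{short }z\in(0,1)}w(z),\qquad b=\langle1\rangle<\infty.$$
As $t\downarrow0$, a simple zero $z$ contributes length $(2+o(1))t/|y'(z)|$ to the set $\{|y|\le t\}$. Fatou's lemma and (A2)(a) therefore give $\langle1/|y'|\rangle\le K$.

By Rolle's theorem, $y'$ vanishes in $(z,z^+)$. Hence, for short $z$,
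$$|y'(z)|\le\int_z^{z^+}H(tv)\,dt\le C_0\lambda\delta+\int_z^{z^+}(H(tv)-C_0\lambda)_+\,dt.$$
The intervals $(z,z^+)$ are disjoint. Sum over $z\in(0,\ell)$, take expectations, divide by $q\ell$ and let $\ell\to\infty$. By (4), $\langle|y'|\rangle\le C_0\{\lambda\delta b+\varepsilon_p(\lambda)\}$. Cauchy–Schwarz now gives
$$b^2\le\langle1/|y'|\rangle\,\langle|y'|\rangle\le KC_0\{\lambda\delta b+\varepsilon_p(\lambda)\},$$
so $b\le KC_0\lambda\delta+\{KC_0\varepsilon_p(\lambda)\}^{1/2}$.

Let $\delta'\downarrow0$. Finally, $\lfloor\nu_p(\delta,v)/2\rfloor$ is at most the number of zeros in $[0,\delta]$ whose successor lies within distance $\delta$. The mean of that number is $q\delta\lim_{\delta'\downarrow0}b$. ∎

**Proof of Theorem 1.** Subadditivity gives $g(rv)\le\lfloor r/t\rfloor g(tv)+g\big((r-t\lfloor r/t\rfloor)v\big)$. Since $g$ is continuous and $g(0)=0$, it follows that
$$\lim_{t\downarrow0}\frac{g(tv)}t=\sup_{r>0}\frac{g(rv)}r.$$
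This is positive on a nonempty open set of directions, so $c_X\in(0,\infty]$.

By dominated convergence, $A_p(\delta)\to A(\delta):=\delta^{-1}\int g(\delta v)\,\mu(dv)$. We have $A(\delta)\le c_X$, so Fatou's lemma gives $A(\delta)\to c_X$ as $\delta\downarrow0$. Part (i) follows from (3).

Identity (3) also gives, for every $\delta$,
$$\limsup_{p\to1}|Q_p-c|=\limsup_{p\to1}|D_p(\delta)-(c-A(\delta))|.$$
Together with (i), this proves (ii).

If $\varepsilon_p(\lambda)=O(1)$ for some $\lambda$, then (3) with $\delta=1$ and Lemma 2 show that $Q_p=O(1)$. With (i), this proves (iv), and also that $c_X<\infty$ under (A2). Under (A2), Lemma 2 with $\lambda=\delta^{-1/2}$ gives $\lim_{\delta\downarrow0}\limsup_{p\to1}D_p(\delta)=0$, which proves (iii). ∎

**Proof of Corollary 1.** By (2) with $\delta=1$ and Lemma 2, $\mathbb E\nu_p(1,v)\le Cq$ uniformly in $v$. Hence $Q_p\le C$ and $g_p(h)\le C\|h\|$. By subadditivity the $g_p$ are uniformly Lipschitz, and the Arzelà–Ascoli theorem applies. Along a convergent subsequence, the preceding proof gives $Q_p\to c_X$, with $c_X$ computed from the limit. This constant vanishes exactly when the limit is identically $1$. ∎

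**Proof of Theorem 2.** *Step 1: concavity.* For a compact planar set, the area of its $\sqrt t$-neighbourhood is a concave function of $t>0$ (Stachó, 1976, Theorem 1; see also Rataj and Winter, 2009). Apply this to $\overline{Z_p^c}\cap[0,\ell]^2$, take expectations, divide by $\ell^2$ and let $\ell\to\infty$. The limit is $p+qF_p(\sqrt t)$, so $F_p(\sqrt t)$ is concave in $t$. Thus $F_p$ has a density $f_p$, which we take to be its right derivative. Also $F_p(0)=0$, since $F$ is continuous.

Take any sequences $p=p_k\to1$ and $r=r_k\to0$. By Corollary 1, we may pass to a subsequence with $Q_p\to c_*\in[0,\infty)$. Put $G_k(y)=F_p(yr)/r$, which vanishes for $y\le0$.

*Step 2: the set is locally a half-plane.* Keep $V$ and $H$ from Lemma 2. Let $l(s)=V(0)+\nabla V(0)\cdot s$ and $\Delta=\sup_{\|s\|\le r}|V(s)-l(s)|$. The mixed difference $V(s)-V(s_1,0)-V(0,s_2)+V(0)$ is an integral of $\partial_1\partial_2V$. Taylor's formula on the two axes then gives
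$$\Delta\le\int_{[-r,r]^2}H+r\int_{-r}^r\{H(t,0)+H(0,t)\}\,dt=8r^2\bar H,$$
where $\bar H$ is an average of $H$ against a deterministic probability measure.

Fix $\eta\in(0,1)$ and put $\lambda=\eta^2/(16C_0r)$. By Jensen's inequality and (4),
$$\mathbb P(\Delta>\eta^2r)\le\mathbb P(\bar H>2C_0\lambda)\le q\,\varepsilon_p(\lambda)/\lambda=o(qr).$$
Hence, outside an event of probability $qr\{2K\eta+o(1)\}$, we have $\Delta\le\eta^2r$ and $|V(0)|>2\eta r$.

Outside that event, $V$ and $l$ have the same sign at every $s$ with $\|s\|\le r$ whose distance from the line $\{l=0\}$ exceeds $\eta r$. Indeed, $|l(s)|>\eta^2r$ at such points. This follows from the distance condition if $\|\nabla V(0)\|>\eta$, and from $|V(0)|>2\eta r$ otherwise.

Suppose also that $V(0)>0$, and let $R=\operatorname{dist}(0,Z_p^c)$. Then $R\wedge r$ differs by at most $\eta r$ from $\operatorname{dist}(0,\{l=0\})\wedge r$. Let $0<t<1-2\eta$, and let $v$ be a unit vector making angle $\theta$ with $-\nabla V(0)$, or with a fixed direction if the gradient vanishes. We obtain
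$$R<(t\cos\theta-2\eta)r\ \Longrightarrow\ V(trv)<0\ \Longrightarrow\ R\le(t\cos\theta+2\eta)r.$$

*Step 3: inversion.* Average over $v$, take probabilities and divide by $qr$. Since $\mu$ has mass $\pi/2$, for $\Theta$ uniform on $[0,2\pi]$ we get
$$\mathbb EG_k(t\cos\Theta-2\eta)-2K\eta-o(1)\le\frac{2t}\pi A_p(tr)\le\mathbb EG_k(t\cos\Theta+2\eta)+2K\eta+o(1).$$
By (3) and Lemma 2, the middle term tends to $2tc_*/\pi$.

The left inequality bounds $G_k$ on compact subsets of $[0,1)$. By Helly's theorem, a subsequence converges to a monotone function $G$. Letting $k\to\infty$ and then $\eta\to0$ gives
$$\frac1\pi\int_0^t\frac{G(y)}{\sqrt{t^2-y^2}}\,dy=\frac{2c_*t}\pi,\qquad0<t<1.$$
By uniqueness for Abel's integral equation, $G(y)=2c_*y$ on $(0,1)$. The $G_k$ are concave in $y^2$, so their derivatives also converge. In particular $f_p(r/2)=G_k'(1/2)\to2c_*$. As the sequences were arbitrary, the first assertion follows.

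Under (A1), $F_p\to\tilde F$ weakly. So $\tilde F(\sqrt t)$ is concave, and $f_p(r)\to\tilde f(r)$ for all but countably many $r$. The first assertion then shows that $\tilde F(0)=0$, and that $\tilde f(0+)=2c_*$ for every limit point $c_*$ of $Q_p$. Lemma 1 and Theorem 1(iii) identify $c_*$ with $c_X>0$. ∎

### B Proof of Theorem 3

Let $W$ be centred Gaussian with covariance $e^{-\|h\|^2/2}$. Let $\Lambda$ be an independent standard exponential variable, and put $X_0=\Lambda+W$. Then $\mathbb P(X_0(0)\ge u)\sim e^{1/2-u}$.

The law of $(\Lambda-u,W)$, multiplied by $e^u$, increases to $e^{-y}dy\otimes\mathbb P_W$ as $u\to\infty$. This measure gives finite mass to $\{y+W(0)\ge0\}$. Hence the law of $X_0-u$ given $X_0(0)\ge u$ converges in total variation, which gives (A1) with $\sigma=1$.

Integrating over $\Lambda$ first shows that the marginal density is at most $e^{1/2-u}$ and that $\mathbb E[M_p^2;|Y_p(0)|\le1]=O(q)$. So (A2) holds, and Theorem 2 applies to the limit set. By Rice's formula, the half-perimeter density of $W$ at level $u$ is $c_0\varphi(u)$, with $c_0=\sqrt{2\pi}/4$. Hence $c_X=c_0$.

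Each field below differs from $X_0$ on an event that contributes $o(e^{-u})$ to the exceedance probability, so it has the same limit set. Given its mixing variables, each field is Gaussian with nondegenerate gradient and Hessian. Thus (A0) follows from Bulinskaya's lemma (Azaïs and Wschebor, 2009, Proposition 6.11).

**(a)** Given $\Lambda$, let $\Omega=\tau(\Lambda)^2$ with probability $1/\tau(\Lambda)$, and $\Omega=1$ otherwise. Put $X(s)=\Lambda+W(\Omega s)$. The margins are those of $X_0$, and $\mathbb P(\Omega\ne1,X(0)\ge u)=o(e^{-u})$. We have
$$\mathbb E[\Omega\mid\Lambda]=\tau(\Lambda)+O(1),\qquad\mathbb E[\Omega^2\mid\Lambda]\le\tau(\Lambda)^3+1.$$
The ratio $\tau(u+z)/\tau(u)$ tends to $1$ and is bounded by $Ce^{|z|}$. Dominated convergence gives
$$C_1^*=c_0\,\mathbb E[\Omega\,\varphi(u_p-\Lambda)]\sim c_0\,q\,\tau(u_p),$$
and likewise $\varepsilon_p(0)=O(\tau(u_p)^3)$. Finally, $u_p=-\ln q+O(1)$.

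**(b)** With probability $1/2$, let $X=X_0$. Otherwise choose an integer $k\ge1$ with probability $w_k\propto e^{-k}/k$, and let $X(s)=k+W(ks)/k$.

The second component contributes $o(e^{-u})$ to the exceedance probability. Its contributions to the marginal density and to $C_1^*$ are both constant multiples of
$$\sum_ke^{-k}\varphi\big(k(u-k)\big).$$
This sum is $O(e^{-u})$, which gives (A2)(a). It is at least $ce^{-u}$ at integers and is $o(e^{-u})$ at half-integers, so $Q_p$ does not converge. By Cauchy–Schwarz, the contribution to $q\varepsilon_p(0)$ is at most
$$C\sum_kw_k\,k\,\bar\Phi\big(k(u-1-k)\big)^{1/2}=O(e^{-u}).$$

**(c)** Use the same mixture with second component $k+W(s)-B_k(s+U)$, where $U$ is uniform on $[0,1]^2$. Here $B_k$ is a smooth $k^{-2}\mathbb Z^2$-periodic function with values in $[0,3]$. It equals $3$ at the lattice points, vanishes outside the discs of radius $k^{-4}/4$ around them, and satisfies $\|\nabla B_k\|\le Ck^4$. In particular, $\mathbb E\|\nabla B_k(U)\|\le C$.

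By Rice's formula, the second component contributes at most
$$C\sum_kw_k\sup_{0\le y\le3}\varphi(u-k+y)=o(e^{-u})$$
to $C_1^*$. The same bound holds for the marginal density. Thus $Q_p\to c_0$.

Now let $u_p=k$. With probability at least $cw_k$, the index $k$ is chosen, $B_k(U)=0$, $W(0)>0$, and $W<2$ on the unit disc. On this event $X(0)>k$, while $X<k$ at a point within distance $k^{-2}$ of the origin. Hence $F_p(k^{-2})/k^{-2}\ge ck\to\infty$. But (E) implies that $f_p$ is uniformly bounded near zero, because $F_p\le1$. So (E) fails. ∎

### C Proofs for Section 3

Let $\rho(r)$ be the maximal correlation between functions of $X$ on two sets at distance at least $r$. We use three known facts.

1. For a stationary field, $\alpha(r)\to0$ implies $\rho(r)\to0$ (Bradley, 1993).
2. Let $\xi_j$ be finitely many centred variables determined by $X$ on sets at pairwise distance at least $r$, with $\rho=\rho(r)\le1/2$. Then (Bradley, 1992)
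$$\frac{1-\rho}{1+\rho}\sum\mathbb E\xi_j^2\le\mathbb E\Big(\sum\xi_j\Big)^2\le\frac{1+\rho}{1-\rho}\sum\mathbb E\xi_j^2.$$
3. In the same setting, for $2\le a\le4$ (Bryc and Smoleński, 1993; Peligrad and Gut, 1999),
$$\mathbb E\Big|\sum\xi_j\Big|^a\le C_a\Big\{\sum\mathbb E|\xi_j|^a+\Big(\sum\mathbb E\xi_j^2\Big)^{a/2}\Big\}.$$

Put $m=q\sigma^d$, $\zeta_b=\sigma^{d-1}L_b(p)$ and $\zeta=\zeta_1$. Thus $\zeta$ is the surface measure of $\{Y_p=0\}$ in $[0,\sigma)^d$.

**Lemma 3.** *Under the assumptions of Theorem 4, $\mathbb E\zeta\asymp m$, $\mathbb E\zeta^2\asymp m$ and $\mathbb E\zeta^{21/10}\le Cm$.*

*Proof.* The upper bounds adapt the idea, developed by Armentano et al. (2019), that several close zeros force a smooth function to be small. Let
$$J=\big(|Y_p|^{-2/5}+\|\nabla Y_p\|+\|\nabla^3Y_p\|^2\big)\mathbf 1\{|Y_p|\le1\}.$$
By (A3), $\mathbb EJ(0)+\mathbb EJ(0)^{7/3}\le Cq$.

Let $y$ be the restriction of $Y_p$ to a line parallel to an axis, and let $z$ be a zero of $y$. Let $I_z$ be the interval that starts at $z$ and ends at the first of three points: $z+1$, the next point where $|y|=1$, and the second zero after $z$. We claim that $\int_{I_z}J\ge1$.

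In the first two cases this follows from the first and second terms of $J$ respectively. In the third case, let $\ell$ be the length of $I_z$ and suppose that $\int_{I_z}(y''')^2<1$. By Rolle's theorem, $y$, $y'$ and $y''$ all vanish somewhere in $I_z$. Hence $|y|\le\ell^{5/2}$ on $I_z$, and $\int_{I_z}|y|^{-2/5}\ge1$. This proves the claim.

Almost every point lies in at most two of the intervals $I_z$. Using the area formula in each coordinate direction, we get
$$\zeta\le2d\int_{\mathcal C}J,\qquad\mathcal C=[0,2\sigma]^d.$$
Thus $\mathbb E\zeta\le Cm$. Let $\mathcal V$ be the volume of $\{s\in\mathcal C:|Y_p(s)|\le1\}$. Two applications of Hölder's inequality give
$$\mathbb E\zeta^{21/10}\le C\Big(\mathbb E\int_{\mathcal C}J^{7/3}\Big)^{9/10}\big(\mathbb E\mathcal V^{12}\big)^{1/10}.$$
Write $\mathbb E\mathcal V^{12}$ as an integral over twelve points and single out the most distant pair, at lag $h$. The other ten points range over a set of measure at most $C\|h\|^{10d}$, so (A3) gives $\mathbb E\mathcal V^{12}\le Cm$. Hence $\mathbb E\zeta^{21/10}\le Cm$, and $\mathbb E\zeta^2\le Cm$ by interpolation.

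For the lower bounds, $\mathbb E\zeta=2Q_pm\ge cm$ by Theorem 1(i). Choose $r_0$ with $\rho(r_0)\le1/2$. Then $1-\chi_p(h)\ge p/2$ for $\|h\|\ge r_0$, and subadditivity gives $1-\chi_p(h)\ge c\|h\|$ for $\|h\|\le\sqrt d$. If $\omega$ is the volume of $E_p\cap[0,1]^d$, then
$$\mathbb E[\omega(1-\omega)]=q\int_{[0,1]^d}\int_{[0,1]^d}\{1-\chi_p(s-t)\}\,ds\,dt\ge cq.$$
The relative isoperimetric inequality in the cube gives $\omega(1-\omega)\le CL_1(p)^{d/(d-1)}$. Therefore
$$cm\le\mathbb E\zeta^{d/(d-1)}\le(\mathbb E\zeta)^{(d-2)/(d-1)}(\mathbb E\zeta^2)^{1/(d-1)},$$
and $\mathbb E\zeta^2\ge cm$ follows. ∎

**Proof of Theorem 4.** Write $N=n^dm$, so that $\mathbb E\zeta_n\asymp N$. For a finite set $\mathcal A$ of unit cells, let $\Sigma(\mathcal A)$ be the centred perimeter in $\mathcal A$, multiplied by $\sigma^{d-1}$. Split $\mathcal A$ into boundedly many classes of cells at pairwise distance at least $r_0$. Fact 3 and Lemma 3 give
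$$\mathbb E|\Sigma(\mathcal A)|^a\le C\{|\mathcal A|m+(|\mathcal A|m)^{a/2}\},\qquad a\in\{2,\ 21/10\}.\tag{5}$$
In particular, $\operatorname{Var}\zeta_n\le CN$.

For the lower bound, fix integers $b>r\ge r_0$. Pack $[0,n)^d$ with cubes of side $b$ separated by corridors of width $r$. At most $C(r/b+b/n)n^d$ cells remain. Since $m\to0$, we have $(\mathbb E\zeta_b)^2=o(m)$. Fact 2 for the cubes and (5) for the remaining cells give
$$\frac{\operatorname{sd}\zeta_n}{\sqrt N}=\theta_n\Big\{\frac{\mathbb E\zeta_b^2}{(b+r)^dm}\Big\}^{1/2}+O\big(\sqrt{r/b}\big)+o(1).\tag{6}$$
Here $\theta_n^2$ lies between the two constants of Fact 2, and the constant in the $O$ term does not depend on $r$ or $b$. Because the cell perimeters are nonnegative, $\mathbb E\zeta_b^2\ge b^d\,\mathbb E\zeta^2\ge cb^dm$. Taking $b/r$ large gives $\operatorname{Var}\zeta_n\ge cN$, which proves the first assertion.

Now suppose that $N\to\infty$. Let $r_n=\lfloor\sqrt n\rfloor$, and let $k_n\to\infty$ so slowly that $k_n=o(\sqrt n)$ and $k_n^d\alpha(r_n)\to0$. Use $k_n^d$ cubes of side $\lfloor n/k_n\rfloor-r_n$, separated by corridors of width $r_n$.

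By (5), the remaining cells contribute variance $o(N)$. By Fact 2, the variances of the cubes sum to $(1+o(1))\operatorname{Var}\zeta_n$. The standard covariance inequality for bounded variables shows that the joint characteristic function of the cubes differs from the product of the individual ones by at most $16k_n^d\alpha(r_n)$. We may therefore treat the cubes as independent. By (5), their Lyapunov ratio of order $21/10$ is
$$O\big(N^{-1/20}+k_n^{-d/20}\big)\to0,$$
and the normal limit follows.

Conversely, $\zeta_n\ge0$, so the standardised variable is at least $-C\sqrt N$. It cannot have a standard normal limit if $N$ is bounded along a subsequence. ∎

**Proof of Corollary 2.** Lemma 3 gives $Q_p\asymp1$, so $\sigma\asymp x^\beta$ by (1). Hence $N_n(p_1)/N_n\asymp e^{x_2-x_1}\to\infty$. With probability tending to one, both perimeters are positive, and then
$$(\hat\beta_n-\beta)\ln\frac{x_2}{x_1}=\ln\frac{L_n(p_2)}{\mathbb EL_n(p_2)}-\ln\frac{L_n(p_1)}{\mathbb EL_n(p_1)}+\psi(p_2)-\psi(p_1).$$
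By Theorem 4, the first term divided by $s_n\ln\vartheta$ is asymptotically standard normal, and the second is $o_{\mathbb P}(s_n)$. The remaining terms are deterministic, which gives the equivalence. ∎

**Proof of Corollary 3.** *Assumptions.* Let $\gamma$ be the correlation function and $u=u_p$. Mixing excludes $\gamma(s)=1$ for $s\ne0$. Since $\Gamma$ is nonsingular, $1-\gamma(s)\ge c\|s\|^2$ on bounded sets.

Assumption (A0) follows from Bulinskaya's lemma. Assumption (A1′) and the moment bound in (A3) follow as in Section 2.2. Put $w=u-1/u$. For $\|h\|\le2\sqrt d\,u$,
$$\mathbb P\big(X(0)+X(h/u)\ge2w\big)\le\bar\Phi(w)\,e^{-w^2\{1-\gamma(h/u)\}/4}\le Cq\,e^{-c\|h\|^2},$$
because $e^{y^2/2}\bar\Phi(y)$ is decreasing. This completes the verification of (A3).

*Bias.* By Rice's formula, $C^*_{d-1}$ is proportional to $\varphi(u)=qu\{1+O(u^{-2})\}$. Also $u^2=2x-\ln x+O(1)$. Thus (1) holds with $\beta=1/2$ and $\psi=-(\ln x)/(4x)+O(1/x)$, so
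$$\psi(p_2)-\psi(p_1)\sim(\vartheta-1)\frac{\ln x_2}{4x_2}.$$
The condition of Corollary 2 is therefore $N_n=o\{(x_2/\ln x_2)^2\}$. Since $\ln N_n=d\ln n-x_2+O(\ln x_2)$, either this condition or the stated one forces $x_2\sim d\ln n$. The two are thus equivalent.

*Variance.* Let $d=2$ and $\Gamma=\lambda_2I$, and fix $b$. The weighted Rice formula (Azaïs and Wschebor, 2009, Chapter 6) states that
$$\mathbb E[\zeta_b\,\Psi(X)]=u\varphi(u)\int_{[0,b]^2}\mathbb E\big[\|\nabla X(t)\|\,\Psi(X)\mid X(t)=u\big]\,dt\tag{7}$$
for bounded continuous functionals $\Psi$. Both sides define finite measures, so it extends to all measurable $\Psi\ge0$. Note that $u\varphi(u)\sim m$.

We use the classical paraboloid approximation of high Gaussian excursions; see Cheng et al. (2026) for recent work on the resulting cluster laws. Shift an interior point $t$ to the origin. Given $X(0)=u$, we may write $X=u\gamma+X^\circ$, where the law of $X^\circ$ does not depend on $u$, $X^\circ(0)=0$, and $\xi=\nabla X^\circ(0)\sim\mathcal N(0,\lambda_2I)$.

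On the square, $|X^\circ(s)|\le\mathcal M\|s\|$ for a finite random $\mathcal M$. So the level set in the square lies within distance $\mathcal M/(cu)$ of the origin. Moreover, almost surely and locally in $C^1$,
$$u\{X(h/u)-u\}\to\xi\cdot h-\lambda_2\|h\|^2/2.$$
The zero set of the limit is a regular circle of radius $\|\xi\|/\lambda_2$. Hence $\zeta_b\to2\pi\|\xi\|/\lambda_2$.

Lemma 3 and (7) with $\Psi=\zeta_b^{11/10}$ give uniform integrability. Taking $\Psi=\zeta_b$ then yields
$$\mathbb E\zeta_b^2\sim mb^2\,\frac{2\pi\,\mathbb E\|\xi\|^2}{\lambda_2}=4\pi mb^2.$$
In (6), let $n\to\infty$, then $b\to\infty$, then $r\to\infty$. This gives $\operatorname{Var}\zeta_n\sim4\pi N_n$.

Taking $\Psi=1$ in (7) gives $\mathbb E\zeta_n\sim N_n\sqrt{\pi\lambda_2/2}$. The relative variance is therefore asymptotic to $8/(\lambda_2N_n)$. Since $N_n\sim2n^2q_2x_2$, the formula for $s_n$ follows. ∎
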